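\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Almost-commuting self-adjoint pairs are almost diagonal at every local minimum of the joint diagonalization cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two self-adjoint $n\times n$ matrices $A,B$ are approximately diagonalized by minimizing the sum of the squared moduli of the off-diagonal entries of $U^*AU$ and $U^*BU$ over unitary $U$. We show that at \emph{every} local minimum of this non-convex cost, and at every second-order critical point, the cost is at most $C\sqrt n\,\nF{AB-BA}$ and at most $Cn$ times its global minimum, where $C$ is an absolute constant. No spectral gap is assumed. The same holds for real symmetric pairs and orthogonal $U$. Both bounds have the optimal order in $n$.
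\end{abstract}

\section{Introduction}

By Lin's theorem \cite{Lin}, two almost commuting self-adjoint matrices are close to a commuting pair. Quantitative versions are known in the operator norm \cite{KS} and in the Frobenius norm \cite{Glebsky,FK,BK}. Glashoff and Bronstein \cite{GB} deduced from Lin's theorem that such matrices are almost diagonal in a common orthonormal basis. Their aim was to use the commutator as a cheap substitute for the joint diagonalization error, which had served as a measure of similarity between shapes \cite{Kov}. They observed that the available upper bounds were unrealistic for computation, and left this question open.

All these results concern the \emph{best} basis. In practice, the basis is found by a local descent method \cite{BBM,CS} applied to a non-convex cost, and the convergence theory of such methods leads only to stationary points \cite{ULC}. A bound on the global minimum says nothing about the error that remains there.

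In this paper, we prove that \emph{for two self-adjoint matrices, the commutator controls the error at every local minimum}, with the optimal dependence on the commutator and on the dimension. The bound improves on those of \cite{GB,Glebsky,FK,BK} even at the global minimum. We also determine how much worse than the global minimum a local one can be: the worst ratio has order $n$. The proof uses only the first and second derivatives of the cost, and is independent of Lin's theorem.

\section{Background}

We write $\langle Y,Y'\rangle=\tr(Y^*Y')$, and denote by $\nF{\cdot}$ and $\|\cdot\|_2$ the Frobenius and operator norms. The relation $Y\succeq Y'$ means that $Y-Y'$ is positive semidefinite. The letter $C$ stands for absolute constants, which may change from line to line.

Let $A,B$ be self-adjoint $n\times n$ matrices. As in \cite{GB}, put $\off(Y)=\sum_{j\ne k}|Y_{jk}|^2$ and
$$J(A,B,U)=\off(U^*AU)+\off(U^*BU),\qquad J(A,B)=\min_{U^*U=I}J(A,B,U).$$
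Then $J(A,B)$ is the least value of $\nF{A-A'}^2+\nF{B-B'}^2$ over commuting self-adjoint pairs $A',B'$. It is also the squared Frobenius distance from $A+iB$ to the normal matrices.

We consider two settings. In the \emph{complex case}, $U$ is unitary and every self-adjoint matrix $K$ is called \emph{admissible}. In the \emph{real case}, $A,B,U$ are real, and a self-adjoint $K$ is admissible if $iK$ is real. We call $U$ \emph{stable} if for every admissible $K$ the function
$$t\mapsto J(A,B,Ue^{itK})$$
has zero first derivative and non-negative second derivative at $t=0$. Thus the stable points are the second-order critical points on the unitary (respectively, orthogonal) group. They include all local minimizers.

\begin{theo}[\bf main theorem]\label{main}
There is an absolute constant $C$ such that, in both the complex and the real case, any two self-adjoint $n\times n$ matrices $A,B$ and any stable $U$ satisfy
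\begin{align}
J(A,B,U)&\le C\sqrt n\,\nF{[A,B]},\label{eq:main1}\\
J(A,B,U)&\le Cn\,J(A,B).\label{eq:main2}
\end{align}
For every even $n$, each bound is attained, up to an absolute factor, at a local minimizer for a non-commuting real symmetric pair.
\end{theo}

\begin{cor}\label{cor}
(i) Let $n$ be even and $\delta>0$. Over all self-adjoint pairs with $\nF A=\nF B=1$ and $\nF{[A,B]}\le\delta$, the supremum of $J(A,B)$ lies between $\frac12\min(1,\sqrt n\,\delta)$ and $C\min(1,\sqrt n\,\delta)$. So does the supremum of $J(A,B,U)$ over these pairs and all stable $U$.

(ii) For any self-adjoint $A,B$ and almost every starting point, the negative gradient flow of $J(A,B,\cdot)$ on the unitary group converges to a matrix $U$ satisfying \eqref{eq:main1} and \eqref{eq:main2}.
\end{cor}

The examples showing optimality are given in Section~3. The two inequalities and the corollary are proved in Section~4.

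\section{Lower bound}

\begin{theo}[\bf lower bound]\label{lower}
Let $n=2k$.

(i) For each $\theta\in[0,1]$ there are real symmetric $A,B$ with $\nF A=\nF B=1$ and $J(A,B)=\theta=\frac12\sqrt n\,\nF{[A,B]}$.

(ii) There are real symmetric $A,B$ for which $U=I$ is a local minimizer on the unitary group, $J(A,B,I)=2$, and $0<J(A,B)\le 8/n$.
\end{theo}

\begin{proof}
Let $A_0=\left(\begin{smallmatrix}I_k&0\\0&-I_k\end{smallmatrix}\right)$ and $B_0=\left(\begin{smallmatrix}0&I_k\\I_k&0\end{smallmatrix}\right)$.

(i) We have $(A_0\cos\phi+B_0\sin\phi)^2=I$ for all $\phi$. Hence $(u^*A_0u)^2+(u^*B_0u)^2\le1$ for every unit vector $u$. It follows that $J(A_0,B_0,U)\ge 2n-n=n$, with equality at $U=I$. Also $\nF{[A_0,B_0]}=2\sqrt n$. Take
$$A=n^{-1/2}\big(\sqrt{1-\theta}\,I+\sqrt\theta\,A_0\big),\qquad B=n^{-1/2}\big(\sqrt{1-\theta}\,I+\sqrt\theta\,B_0\big).$$

(ii) Let $u=k^{-1/2}(1,\dots,1)^T$ and $t^2=2/k$, and put
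$$A=tA_0,\qquad B=\begin{pmatrix}0&uu^*\\uu^*&0\end{pmatrix}.$$
These matrices do not commute, and $J(A,B,I)=2$. The matrix $A-t(uu^*\oplus -uu^*)$ commutes with $B$, so $J(A,B)\le2t^2=8/n$.

Every unitary matrix near $I$ has the form $Ve^L$, where $V$ is a block diagonal unitary matrix near $I$, and $L$ is small and skew-adjoint with zero diagonal blocks. We have $V^*AV=A$ and
$$\off(e^{-L}Ae^L)=4t^2\nF L^2+O(\nF L^3).$$
The matrix $B'=V^*BV$ has zero diagonal. For $V$ close enough to $I$, its columns satisfy $\|B'e_j\|^2\le 3/(2k)$. Since $|[B',L]_{jj}|\le2\|B'e_j\|\|Le_j\|$, we get
$$\off(e^{-L}B'e^L)\ge2-\tfrac6k\nF L^2-O(\nF L^3).$$
The error terms are uniform in $V$. Therefore $J(A,B,Ve^L)\ge2+\frac2k\nF L^2-O(\nF L^3)$, and $I$ is a local minimizer.
\end{proof}

\begin{remark}
The Frobenius norm is the critical norm in \eqref{eq:main1}. By H\"older's inequality, \eqref{eq:main1} implies $J(A,B,U)\le Cn^{1-1/p}\|[A,B]\|_{S_p}$ for the Schatten norms with $p\ge2$. For $p<2$ this fails: in example (ii), the commutator has just two non-zero singular values, both equal to $4/\sqrt n$.
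\end{remark}

\section{Upper bound}

\begin{theo}[\bf upper bound]\label{upper}
Inequalities \eqref{eq:main1} and \eqref{eq:main2} hold for every stable $U$, in both the complex and the real case.
\end{theo}

The proof uses three groups of auxiliary results. We first express stability as the positivity of $n$ explicit matrices. From this positivity we derive estimates that are uniform over all scales in the complex plane. Finally, we combine the scales to construct a matrix of norm $O(\sqrt n)$ against which the commutator can be tested.

Replacing $A,B$ by $U^*AU,U^*BU$, we assume throughout that $U=I$ is stable. Write
$$N=A+iB=D+X,\qquad F=[N^*,N]=2i[A,B],$$
where $D=\diag(d_1,\dots,d_n)$ and $X$ has zero diagonal. Then $J(A,B,I)=\nF X^2$. Expanding $e^{-itK}Ne^{itK}$ and using $\langle D,[Y,K]\rangle=\langle[D,K],Y\rangle$ gives
$$J(A,B,e^{itK})=\nF X^2+2t\Im\langle[D,K],X\rangle+t^2Q(K)+O(t^3),$$
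where
$$Q(K)=\Re\langle[D,K],[N,K]\rangle-\nF{\diag[X,K]}^2 .$$
So for all admissible $K$ we have $\Im\langle[D,K],X\rangle=0$ and $Q(K)\ge0$.

\paragraph{Stability as positivity.}
The first lemma is the $\Delta H$ form of Gabriel and Ruhe \cite{Gab79,Gab87,Ruhe}. We include its proof to cover the real case.

\begin{lem}\label{deltaH}
There is an admissible $H=(h_{jk})$ such that $X=[D,H]$, and $h_{jk}=0$ whenever $d_j=d_k$.
\end{lem}

\begin{proof}
For $j\neq k$, take $K=ce_je_k^*+\bar ce_ke_j^*$. Use $c=1$ and $c=i$ in the complex case. In the real case $X$ is symmetric, and $c=i$ suffices.

If $d_j=d_k$, then $[D,K]=0$, so $Q(K)\ge0$ forces $[X,K]_{jj}=\bar cX_{jk}-cX_{kj}=0$. Hence $X_{jk}=X_{kj}=0$. If $d_j\ne d_k$, put $h_{jk}=X_{jk}/(d_j-d_k)$. The first-order condition reads $\Im(\bar ch_{jk}+ch_{kj})=0$. In the complex case this gives $h_{kj}=\overline{h_{jk}}$. In the real case $h_{kj}=-h_{jk}$, and it gives $\Re h_{jk}=0$.
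\end{proof}

We regard the $d_j$ as points of the plane. The quantity
\begin{equation}\label{eq:area}
\omega(l,j,k)=\Im\big((d_j-d_l)\overline{(d_k-d_l)}\big)=\Im(d_j\overline{d_k})+\Im\big(d_l\overline{(d_j-d_k)}\big)
\end{equation}
is twice the signed area of a triangle. Note that it is an affine function of $d_l$. For each $l$, define the self-adjoint matrices
$$S_l=\big(i\,\omega(l,j,k)\,h_{jk}\big)_{j,k},\qquad M_l=\diag\big(|d_j-d_l|^2\big)_j+S_l .$$
Let $\xi$ denote either $\Re$ or $\Im$, and let
$$Z^\xi=\big(\xi(d_j-d_k)\,h_{jk}\big)_{j,k},\qquad\text{so that}\quad |X_{jk}|^2=|Z^{\Re}_{jk}|^2+|Z^{\Im}_{jk}|^2 .$$
We write $h_l=He_l$ for the $l$-th column of $H$.

\begin{lem}\label{pos}
For each $l$ and each $\xi$, with $z_l=Z^\xi e_l$, we have
\begin{equation}\label{eq:pos}
M_l\succeq2z_lz_l^*\succeq0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:ident}
Fe_l=2M_lh_l,\qquad \nF X^2\le\tr(HF)=2\sum_lh_l^*M_lh_l .
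\end{equation}
\end{lem}

\begin{proof}
Subtracting a scalar from $N$, assume $d_l=0$. The $l$-th row and column of $M_l$ vanish, as does the $l$-th entry of $z_l$. So it suffices to test \eqref{eq:pos} on vectors $v$ with $v_l=0$.

Take $K=ve_l^*+e_lv^*$, with $v$ purely imaginary in the real case. Then $[D,K]=Dve_l^*-e_lv^*D$, and
$$\nF{[D,K]}^2=2\|Dv\|^2,\qquad\langle[D,K],[X,K]\rangle=v^*(D^*X+XD^*)v .$$
The $(j,k)$ entry of $D^*X+XD^*$ is $\big(|d_j|^2-|d_k|^2+2i\,\omega(l,j,k)\big)h_{jk}$, so the self-adjoint part of this matrix is $2S_l$. Further,
$$[X,K]_{ll}=-2\sum_jd_j\Re(\overline{h_{jl}}v_j),\qquad\text{so}\quad \xi\big([X,K]_{ll}\big)=-2\Re(z_l^*v).$$
Thus $Q(K)\ge0$ implies
$$v^*M_lv\ge2\big(\Re z_l^*v\big)^2 .$$
In the real case $M_l$ is real and $z_l$ is purely imaginary. Splitting $v$ into its real and imaginary parts then extends this inequality to all complex $v$. Multiplying $v$ by a unimodular scalar gives \eqref{eq:pos}.

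Next, $F=[D^*,X]+[X^*,D]+[X^*,X]$ and $(X^*)_{jk}=-\overline{(d_j-d_k)}\,h_{jk}$. Each of the first two commutators has $(j,l)$ entry $|d_j-d_l|^2h_{jl}$. With $d_l=0$, the third has $(j,l)$ entry
$$\sum_k\big((d_j-d_k)\overline{d_k}-\overline{(d_j-d_k)}\,d_k\big)h_{jk}h_{kl}=2(S_lh_l)_j .$$
This proves $Fe_l=2M_lh_l$, and also $\tr(HF)=2\nF X^2+\tr(H[X^*,X])$. Finally, $H$ is admissible, so
$$0\le Q(H)\le\Re\langle X,X+[X,H]\rangle=\nF X^2+\tr(H[X^*,X])=\tr(HF)-\nF X^2 .\qedhere$$
\end{proof}

If $A$ and $B$ commute, then $F=0$, and \eqref{eq:ident} already gives $X=0$. In general, the diagonal entries of \eqref{eq:pos} give $|h_{jk}|\le1$, and hence $\nF X^2\le n\nF F$. This bound misses a factor $\sqrt n$, and gives no dimension-free estimate in the normalized Frobenius norm. The main difficulty in recovering this factor is that \eqref{eq:pos} bounds $S_l$ only from below.

\paragraph{Estimates at one scale.}
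For a matrix $Y$ with singular values $s_\nu$, and $t\ge0$, let
$$\tau_t(Y)=\min\{\nF{Y-Y'}:\|Y'\|_2\le t\}=\Big(\sum_\nu(s_\nu-t)_+^2\Big)^{1/2}.$$
This is a convex function of $Y$, non-increasing in $t$, and at most $\nF Y$. It satisfies
$$\tau_{t+t'}(Y+Y')\le\tau_t(Y)+\tau_{t'}(Y'),\qquad \tau_{\mu t}(cY)\le\mu\,\tau_t(Y)\quad(|c|\le\mu).$$
It does not increase when we pass to a submatrix or to the block diagonal part, and $\tau_t^2$ is additive over direct sums. For $P_1,\dots,P_m\succeq0$ we have a special case of Rotfel'd's inequality \cite{Rot}:
\begin{equation}\label{eq:rot}
\sum_\nu\tau_t(P_\nu)^2\le\tau_t\Big(\sum_\nu P_\nu\Big)^2 .
\end{equation}
Indeed, if $T=(P_1^{1/2}\ \cdots\ P_m^{1/2})$, then $TT^*=\sum P_\nu$ has the same non-zero eigenvalues as $T^*T$, whose diagonal blocks are the $P_\nu$.

For index sets $E,E_1,E_2\subset\{1,\dots,n\}$, let $Y[E_1,E_2]$ be the submatrix with rows $E_1$ and columns $E_2$, and let $Y[E]=Y[E,E]$. Let $\diam E$ be the diameter of $\{d_j:j\in E\}$. We say that $(l,E)$ \emph{fits} $(s,a)$ if
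$$|d_j-d_l|\le s\quad\text{and}\quad|\omega(l,j,k)|\le a\qquad\text{for all }j,k\in E .$$
Here $l$ need not belong to $E$. In this situation \eqref{eq:pos} gives
\begin{equation}\label{eq:oneside}
s^2I+S_l[E]\succeq M_l[E]\succeq0 .
\end{equation}
Let $b$ and $\beta$ be the least non-negative numbers such that
\begin{align*}
\nF{X[E]}&\le b\,(\diam E)\,|E|^{1/2}&&\text{for all }E,\\
\tau_{s^2}(S_l[E])&\le\beta\,a\,|E|^{1/2}&&\text{whenever $(l,E)$ fits $(s,a)$.}
\end{align*}
Both are finite, being at most $\nF H$. We will bound them by absolute constants. The argument is self-improving, in the spirit of Gehring's lemma \cite{Geh}. Its first step shows that the one-sided bound \eqref{eq:oneside} makes the large eigenvalues of $S_l[E]$ rare.

\begin{lem}\label{tail}
If $(l,E)$ fits $(s,a)$ and $\Lambda\ge1$, then
$$\tau_{\Lambda s^2}(S_l[E])\le9\,\beta a\,\Lambda^{-1/2}|E|^{1/2}.$$
\end{lem}

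\begin{proof}
For $\Lambda<5$ this follows from the definition of $\beta$. Let $\Lambda\ge5$, and let $m$ be the largest even integer with $2m+1\le\Lambda$. Then $m\ge\Lambda/5$.

Choose $p,q\in E$ maximizing $|\omega(l,p,q)|$. We may assume that the maximum is positive, since otherwise $S_l[E]=0$. By maximality, for $j\in E$,
$$d_j-d_l=x_j(d_p-d_l)+y_j(d_q-d_l),\qquad x_j,y_j\in[-1,1],$$
and $|\omega(l,j,k)|\le a|x_jy_k-x_ky_j|$. Sort the indices with $0<|x_j|$ and $|y_j|\le|x_j|$ into $m/2$ classes, according to the interval of length $4/m$ that contains $y_j/x_j\in[-1,1]$. Sort those with $|x_j|<|y_j|$ in the same way by $x_j/y_j$, and put those with $x_j=y_j=0$ in any class. This partitions $E$ into sets $E^1,\dots,E^m$ such that each $(l,E^\nu)$ fits $(s,4a/m)$.

Let $P=s^2I+S_l[E]\succeq0$, and let $V$ be the diagonal matrix equal to $e^{2\pi i\nu/m}$ on $E^\nu$. Then
$$\sum_{r=0}^{m-1}V^rPV^{-r}=m\bigoplus_\nu P[E^\nu].$$
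By \eqref{eq:rot} and the definition of $\beta$,
$$m\,\tau_{2ms^2}(P)^2\le\sum_\nu\tau_{2ms^2}\big(mP[E^\nu]\big)^2\le m^2\sum_\nu\tau_{s^2}\big(S_l[E^\nu]\big)^2\le16\beta^2a^2|E| .$$
It remains to note that $\tau_{\Lambda s^2}(S_l[E])\le\tau_{2ms^2}(P)$ and $4\sqrt5<9$.
\end{proof}

\begin{lem}\label{betab}
$\beta\le Cb$.
\end{lem}

\begin{proof}
Let $(l,E)$ fit $(s,a)$. We may assume $s>0$. Put $\Lambda=360^2$ and $\epsilon=1/(6\Lambda)$. We first show that every $E'\subset E$ with $\sigma=\diam E'\le\sqrt2\,\epsilon s$ satisfies
\begin{equation}\label{eq:piece}
\tau_{s^2}(S_l[E'])\le(\beta/2+b)\,a\,|E'|^{1/2}.
\end{equation}
If $\sigma=0$, then $S_l[E']=0$. Otherwise choose $p,q\in E'$ with $|d_p-d_q|=\sigma$, and write $d_l=d_p+(x+iy)(d_q-d_p)$ with real $x,y$. Then $|x|\le s/\sigma$ and $|y|\sigma^2=|\omega(l,p,q)|\le a$. By \eqref{eq:area}, for $j,k\in E'$,
\begin{equation}\label{eq:affine}
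\omega(l,j,k)=(1-x)\,\omega(p,j,k)+x\,\omega(q,j,k)+\rho_{jk},\qquad|\rho_{jk}|\le a\,\frac{|d_j-d_k|}\sigma .
\end{equation}
Consequently,
$$S_l[E']=(1-x)S_p[E']+xS_q[E']+R,\qquad\nF R\le\frac a\sigma\nF{X[E']}\le ab|E'|^{1/2}.$$

Let $w=\max_{j\in E'}|\omega(q,j,p)|$. Taking $k=p$ in \eqref{eq:affine} gives $|x|w\le2a$. The identity $\omega(q,j,p)=\omega(l,q,j)+\omega(l,j,p)+\omega(l,p,q)$ gives $w\le3a$. So $\mu=1+|x|$ satisfies
$$\mu w\le5a,\qquad\mu\le2s/\sigma .$$
The points of $E'$ lie in a rectangle with sides $\sigma$ and $2w/\sigma$, and a triangle inside a rectangle has at most half its area. Hence $(p,E')$ and $(q,E')$ both fit $(\sigma,2w)$. Lemma~\ref{tail} now yields
$$\tau_{2\mu\Lambda\sigma^2}(S_l[E'])\le\big(36\,\mu w\beta\Lambda^{-1/2}+ab\big)|E'|^{1/2}\le(\beta/2+b)\,a\,|E'|^{1/2}.$$
Since $2\mu\Lambda\sigma^2\le4\Lambda s\sigma\le s^2$, this proves \eqref{eq:piece}.

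Now partition $E$ by a uniformly shifted square grid of side $\epsilon s$. Let $\widetilde S$ be the expectation of the corresponding block diagonal part of $S_l[E]$. By \eqref{eq:piece} and convexity,
$$\tau_{s^2}(\widetilde S)\le(\beta/2+b)\,a\,|E|^{1/2}.$$
The grid separates $d_j$ from $d_k$ with probability at most $\sqrt2\,|d_j-d_k|/(\epsilon s)$. As $\diam E\le2s$, we get
$$\nF{S_l[E]-\widetilde S}\le\frac{\sqrt2\,a}{\epsilon s}\nF{X[E]}\le\frac{3ab}\epsilon|E|^{1/2}.$$
Therefore $\beta\le\beta/2+b+3b/\epsilon$.
\end{proof}

The next lemma gives an upper bound for all the matrices $M_l$, $l\in E$, after one common subspace has been removed. Vectors in $\CC^{E_1}$ are extended by zero to $\CC^n$.

\begin{lem}\label{proj}
Let $\sigma>0$, $\diam E\le\sigma$, $E_1,E_2\subset E$ and $\Lambda\ge1$. There is an orthogonal projection $\Pi$ on $\CC^{E_1}$ such that
\begin{equation}\label{eq:good}
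v^*M_lv\le12\Lambda\sigma^2\|v\|^2\qquad(l\in E,\ v\in\ker\Pi),
\end{equation}
and
\begin{equation}\label{eq:bad}
\nF{\Pi\,\mathcal T(Z^\xi[E_1,E_2])}\le41\,\beta\sigma\Lambda^{-1/2}|E|^{1/2}
\end{equation}
for each $\xi$ and every linear map $\mathcal T$ on $E_1\times E_2$ matrices that is a contraction in both $\|\cdot\|_2$ and $\nF\cdot$.
\end{lem}

\begin{proof}
Let $a=|\omega(p_1,p_2,p_3)|$ be maximal over $p_1,p_2,p_3\in E$. If $a=0$, then $S_l[E]=0$ for all $l\in E$, and we take $\Pi=0$. Let $a>0$, and put
$$P_\nu=\sigma^2I+S_{p_\nu}[E]\succeq0,\qquad\Sigma=P_1+P_2+P_3,\qquad\eta=27\beta\Lambda^{-1/2}|E|^{1/2}.$$
Each $(p_\nu,E)$ fits $(\sigma,a)$, so Lemma~\ref{tail} gives
\begin{equation}\label{eq:three}
\sum_\nu\tau_{\Lambda\sigma^2}(S_{p_\nu}[E])\le a\eta,\qquad\text{and hence}\quad\tau_{6\Lambda\sigma^2}(\Sigma)\le a\eta .
\end{equation}
For $l\in E$, the barycentric coordinates $\lambda_\nu$ of $d_l$ with respect to $d_{p_1},d_{p_2},d_{p_3}$ lie in $[-1,1]$, by maximality of $a$. By \eqref{eq:area},
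$$M_l[E]\preceq\sigma^2I+S_l[E]=\sum_\nu\lambda_\nu P_\nu\preceq\Sigma .$$
Let $\Pi$ be the spectral projection of $\Sigma[E_1]$ for the eigenvalues larger than $12\Lambda\sigma^2$. Then \eqref{eq:good} holds, and \eqref{eq:three} gives
$$\nF\Pi=(\operatorname{rank}\Pi)^{1/2}\le\frac{a\eta}{6\Lambda\sigma^2}.$$

Choose $e\in\{i,-1\}$ so that $\xi(u)=\Im(e\bar u)$ for all $u\in\CC$. Write $e=\sum c_\nu d_{p_\nu}$ with real $c_\nu$ and $\sum c_\nu=0$. By Cramer's rule, $|c_\nu|\le\sigma/a$. By \eqref{eq:area},
$$iZ^\xi[E]=\sum_\nu c_\nu S_{p_\nu}[E],$$
so \eqref{eq:three} gives $\tau_{3\Lambda\sigma^3/a}(Z^\xi[E])\le\sigma\eta$. Thus $\mathcal T(Z^\xi[E_1,E_2])=Y_1+Y_2$, with $\|Y_1\|_2\le3\Lambda\sigma^3/a$ and $\nF{Y_2}\le\sigma\eta$. The area $a$ now cancels:
$$\nF{\Pi(Y_1+Y_2)}\le\nF\Pi\|Y_1\|_2+\nF{Y_2}\le\tfrac32\sigma\eta .\qedhere$$
\end{proof}

\begin{lem}\label{absolute}
$b\le C$ and $\beta\le C$.
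\end{lem}

\begin{proof}
Let $\sigma=\diam E$. If $\sigma=0$, then $X[E]=0$. Otherwise apply Lemma~\ref{proj} with $E_1=E_2=E$ and $\mathcal T$ the identity. For $l\in E$, let $v=(I-\Pi)Z^\xi[E]e_l$. Then $z_l^*v=\|v\|^2$, so \eqref{eq:pos} and \eqref{eq:good} give
$$2\|v\|^4\le12\Lambda\sigma^2\|v\|^2 .$$
Hence $\|v\|^2\le6\Lambda\sigma^2$. Summing over $l\in E$ and using \eqref{eq:bad}, we obtain
$$\nF{Z^\xi[E]}\le\big(\sqrt{6\Lambda}+41\beta\Lambda^{-1/2}\big)\sigma|E|^{1/2}.$$
This holds for both choices of $\xi$. By Lemma~\ref{betab},
$$b\le\sqrt{12\Lambda}+Cb\Lambda^{-1/2}\qquad\text{for all }\Lambda\ge1 .$$
Since $b$ is finite, the choice $\Lambda=\max(1,4C^2)$ bounds it by an absolute constant. Lemma~\ref{betab} then bounds $\beta$.
\end{proof}

\paragraph{Summing the scales.}
For an arbitrary $n\times n$ matrix $G$ with columns $g_l$, put
$$\|G\|_M=\Big(\sum_lg_l^*M_lg_l\Big)^{1/2}.$$
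This is a seminorm, by \eqref{eq:pos}.

\begin{lem}\label{split}
There is an absolute constant $C_0\geq 1$ such that, for every $r>0$, we can write $H=G+W$ with
$$\|G\|_M^2\le C_0r^2n,\qquad\nF W\le\frac{\nF X}r+C\sqrt n,\qquad\nF{[D,W]}\le\nF X+Cr\sqrt n .$$
The matrices $G,W$ need not be self-adjoint.
\end{lem}

\begin{proof}
We use a Whitney decomposition of the pairs of points. Consider the nested grids of half-open squares of sides $s=2^mr$, $m\in\mathbb Z$. Call two squares of the same grid adjacent if their closures meet. For $d_j\ne d_l$, let $s(j,l)$ be the largest $s$ for which the squares containing $d_j$ and $d_l$ are not adjacent. Pairs with $d_j=d_l$ can be ignored, because $h_{jl}=0$ for them.

The pairs with $s(j,l)=s$ form a disjoint union of blocks $E_1\times E_2$. Here $E_1,E_2$ are the index sets of two non-adjacent squares with adjacent parents. Each square occurs at most $27$ times in each of the two positions. With $E=E_1\cup E_2$, we therefore have
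$$\diam E\le6s,\qquad\sum_{\text{blocks of scale }s}|E|\le54n .$$
For each block there are a $\xi$ and a sign such that $\xi'=\pm\xi$ satisfies $\xi'(d_j-d_l)\ge s$ on $E_1\times E_2$. Let $D_\nu=\diag(\xi'(d_j))_{j\in E_\nu}$ for $\nu=1,2$. The map
$$\mathcal T(Y)=s\int_0^\infty e^{-tD_1}\,Y\,e^{tD_2}\,dt$$
is a contraction in both norms, since $\|e^{-tD_1}\|_2\|e^{tD_2}\|_2\le e^{-ts}$. It sends $Z^\xi[E_1,E_2]$ to $\pm sH[E_1,E_2]$.

Let $s\le r$. Apply Lemma~\ref{proj} to each block of scale $s$, with $\sigma=6s$ and $\Lambda=r/s$. By Lemma~\ref{absolute},
$$\nF{H[E_1,E_2]}\le\frac{\nF{X[E]}}s\le C|E|^{1/2},\qquad\nF{\Pi H[E_1,E_2]}\le C\Big(\frac sr\Big)^{1/2}|E|^{1/2}.$$
Let $G^{(s)}$ consist of the blocks $(I-\Pi)H[E_1,E_2]$, and $W^{(s)}$ of the blocks $\Pi H[E_1,E_2]$, with zeros elsewhere. Each column of $G^{(s)}$ is a sum of at most $27$ vectors to which \eqref{eq:good} applies. Hence
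$$\|G^{(s)}\|_M^2\le27\cdot12\,\frac rs\,(6s)^2\sum_{\text{blocks}}\nF{H[E_1,E_2]}^2\le Crsn .$$
Also
$$\nF{W^{(s)}}\le C\sqrt{sn/r},\qquad\nF{[D,W^{(s)}]}\le6r\nF{W^{(s)}} .$$

Let $W^\infty$ consist of the entries of $H$ with $s(j,l)>r$. For these entries $|d_j-d_l|\ge r$, so $\nF{W^\infty}\le\nF X/r$ and $\nF{[D,W^\infty]}\le\nF X$. Put
$$G=\sum_{s\le r}G^{(s)},\qquad W=W^\infty+\sum_{s\le r}W^{(s)}.$$
The three estimates follow from the triangle inequality, because $\sum_{s\le r}(s/r)^{1/2}<4$.
\end{proof}

We can now prove the upper bound.

\begin{proof}[Proof of Theorem~\ref{upper}]
Assume $X\ne0$, and apply Lemma~\ref{split} with $r^2=\nF X^2/(4C_0n)$. This gives
\begin{equation}\label{eq:W}
\nF W\le C\sqrt n,\qquad\nF{[D^*,W]}=\nF{[D,W]}\le C\nF X .
\end{equation}
Since $Fe_l=2M_lh_l$, we have
$$\|G\|_M^2=\|H\|_M^2-\Re\langle W,F\rangle+\|W\|_M^2\ge\|H\|_M^2-\Re\langle W,F\rangle .$$
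By \eqref{eq:ident} and the choice of $r$,
$$\nF X^2\le2\|H\|_M^2\le2\Re\langle W,F\rangle+\tfrac12\nF X^2 .$$
Therefore
\begin{equation}\label{eq:dual}
\nF X^2\le4\Re\langle W,F\rangle .
\end{equation}
As $\nF F=2\nF{[A,B]}$, inequality \eqref{eq:main1} follows from \eqref{eq:W} and the Cauchy--Schwarz inequality.

For \eqref{eq:main2}, choose $\Delta$ such that $N-\Delta$ is normal and $\nF\Delta^2=J(A,B)\le\nF X^2$. Then $F=[N^*,\Delta]+[\Delta^*,N]-[\Delta^*,\Delta]$. By cyclicity of the trace,
$$|\langle W,F\rangle|\le\big(\nF{[N,W]}+\nF{[N^*,W]}\big)\nF\Delta+2\nF W\nF\Delta^2 .$$
By \eqref{eq:W}, each of $\nF{[N,W]}$ and $\nF{[N^*,W]}$ is at most
$$C\nF X+2\nF X\nF W\le C\sqrt n\,\nF X .$$
So \eqref{eq:dual} gives $\nF X^2\le C\sqrt n\,\nF X\nF\Delta$, which is \eqref{eq:main2}.
\end{proof}

Theorems~\ref{lower} and \ref{upper} together give Theorem~\ref{main}.

\begin{proof}[Proof of Corollary~\ref{cor}]
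For (i), the upper bound follows from \eqref{eq:main1} and $J(A,B,U)\le2$. The lower bound is Theorem~\ref{lower}(i) with $\theta=\min(1,\sqrt n\,\delta/2)$.

For (ii), we use two known results. Every gradient trajectory of a real-analytic function on a compact real-analytic Riemannian manifold converges to a critical point \cite{Loj}. For a smooth map of a manifold with everywhere invertible differential, the set of points whose iterates converge to a fixed point where the differential has an eigenvalue of modulus greater than one has measure zero \cite{Lee}. Applying the second result to the time-one map of the flow shows that the limit is stable for almost every starting point.
\end{proof}

\begin{remark}
The closest earlier results compare with Theorem~\ref{main} as follows. Put $\delta=n^{-1/2}\nF{[A,B]}$, so that \eqref{eq:main1} reads $J(A,B,U)/n\le C\delta$.
\end{remark}

\begin{enumerate}
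\item For $\|A\|_2,\|B\|_2\le1$, the global minimum satisfies $J(A,B)/n\le C\delta^{\gamma}$ with $\gamma=\frac13$ by Glebsky \cite{Glebsky}, $\gamma=\frac12$ by Filonov and Kachkovskiy \cite{FK}, and $\gamma=\frac23$ by Bansil and Kachkovskiy \cite{BK}. Their constructions also make the approximant of $A$ commute with $A$. Under that extra constraint, which we do not impose, $\gamma=\frac23$ is optimal \cite{BK}.

\item The operator norm theorem of Kachkovskiy and Safarov \cite{KS} implies $J(A,B)/n\le C\|[A,B]\|_2$. Since $\delta\le\|[A,B]\|_2$, inequality \eqref{eq:main1} strengthens this consequence and extends it to all stable points. It does not imply their theorem itself.

\item Li, Lu and Yu \cite{LLY} analyze the local minimizers of a cost for a single approximate common eigenvector, under a gap assumption. He and Kressner \cite{HK} obtain a gap-free guarantee, with a polynomial loss in $n$, by diagonalizing a random linear combination instead of minimizing $J$. For the local extrema of the related $\ell_4$ cost on the orthogonal group, see \cite{Jin} and the references there.
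\end{enumerate}

\begin{remark}
The constants produced by our proof are very large, and we have not tried to optimize them. We treat only pairs of matrices and exact second-order critical points, and we give no rate of convergence. Stability does not follow from being a fixed point of the Jacobi iteration, which tests only rotations in coordinate planes and can stall even for commuting matrices \cite{BBM}. Our proof uses two further kinds of directions: rotations in an arbitrary plane containing one basis vector, and the direction $H$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BK} M.~Bansil and I.~Kachkovskiy. On almost commuting matrices with respect to the normalized Hilbert--Schmidt norm. arXiv:2608.31000, 2026.

\bibitem{BBM} A.~Bunse-Gerstner, R.~Byers, and V.~Mehrmann. Numerical methods for simultaneous diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 14:927--949, 1993.

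\bibitem{CS} J.-F. Cardoso and A.~Souloumiac. Jacobi angles for simultaneous diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 17:161--164, 1996.

\bibitem{FK} N.~Filonov and I.~Kachkovskiy. A Hilbert--Schmidt analog of Huaxin Lin's theorem. arXiv:1008.4002, 2010.

\bibitem{Gab79} R.~Gabriel. Matrizen mit maximaler Diagonale bei unit\"arer Similarit\"at. \emph{J. Reine Angew. Math.}, 307/308:31--52, 1979.

\bibitem{Gab87} R.~Gabriel. The normal $\Delta H$-matrices with connection to some Jacobi-like methods. \emph{Linear Algebra Appl.}, 91:181--194, 1987.

\bibitem{Geh} F.~W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. \emph{Acta Math.}, 130:265--277, 1973.

\bibitem{GB} K.~Glashoff and M.~M. Bronstein. Almost-commuting matrices are almost jointly diagonalizable. arXiv:1305.2135, 2013.

\bibitem{Glebsky} L.~Glebsky. Almost commuting matrices with respect to normalized Hilbert--Schmidt norm. arXiv:1002.3082, 2010.

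\bibitem{HK} H.~He and D.~Kressner. Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248, 2022.

\bibitem{Jin} D.~Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.

\bibitem{KS} I.~Kachkovskiy and Y.~Safarov. Distance to normal elements in $C^*$-algebras of real rank zero. \emph{J. Amer. Math. Soc.}, 29:61--80, 2016.

\bibitem{Kov} A.~Kovnatsky, M.~M. Bronstein, A.~M. Bronstein, K.~Glashoff, and R.~Kimmel. Coupled quasi-harmonic bases. \emph{Computer Graphics Forum}, 2013.

\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.

\bibitem{LLY} B.~Li, J.~Lu, and Z.~Yu. Vector-wise joint diagonalization of almost commuting matrices. arXiv:2205.15519, 2022.

\bibitem{Lin} H.~Lin. Almost commuting selfadjoint matrices and applications. \emph{Fields Inst. Commun.}, 13:193--233, 1997.

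\bibitem{Loj} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

\bibitem{Rot} S.~Yu. Rotfel'd. Remarks on the singular numbers of a sum of completely continuous operators. \emph{Funct. Anal. Appl.}, 1:252--253, 1967.

\bibitem{Ruhe} A.~Ruhe. Closest normal matrix finally found! \emph{BIT}, 27:585--598, 1987.

\bibitem{ULC} K.~Usevich, J.~Li, and P.~Comon. Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms. arXiv:1905.12295, 2019.

\end{thebibliography}

\end{document}
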